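# Certified Edge Unlearning for Mean-Aggregation Linear GNNs: Tight Memory–Read Exponents at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The certified edge unlearning method CEU of Wu et al. computes its update from the multi-hop neighborhood of the removed edges, which can be most of the graph. We determine how much of this work precomputation can avoid. We consider linear GNNs with mean aggregation, regularized binary cross-entropy, and fixed depth and dimension. In an $n$-node graph, one user of degree at most $K$ removes one batch of her edges, where $\log^2 n\le K\le n^{o(1)}$. The unlearner receives a record precomputed for that user and may read the graph and its cached embeddings.

At CEU's noise level $n^{-2+o(1)}$, with records of about $K^p$ numbers for a fixed integer $p\ge1$, the optimal worst-case number of reads is $n^{o(1)}$ for one layer, $n^{2/(2p+1)+o(1)}$ for two or three layers, and $n^{2/3+o(1)}$ for four or more. Storing higher-order interactions between edges therefore lowers the exponent at depths two and three, and at no other depth. The lower bounds are unconditional and hold with a single trainable parameter.

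**CCS CONCEPTS:** Security and privacy → Privacy protections; Theory of computation → Lower bounds.

**KEYWORDS:** Graph unlearning, influence functions, query complexity

## 1 INTRODUCTION

Data protection laws allow people to withdraw information that has already been used to train a model. In a social network, a typical request comes from one user who wants some of her connections forgotten. The request is small, and one would like its cost to be small too.

Wu et al. [15] designed CEU for batches of edges. It perturbs the training loss and later corrects the weights in one step. Its data-dependent residual bound is quadratic in the step, so for $K$ edges the noise has order $K^2/n^2$. Computing the step requires the gradients of all nodes within $\ell$ hops of the batch, where $\ell$ is the depth. A single high-degree neighbor can make this set huge.

A natural improvement is to precompute. For each user we could store the influence of every edge, then of every pair of edges, and so on. We ask how far this idea, or any other use of the same memory, can go.

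**Our contributions.** We answer this question for the linear GNN and the single-user requests of Section 3. Table 1 summarizes the answer.

*Table 1: Exponent of $n$ in the optimal number of reads, under Assumption 2 with noise $n^{-2+o(1)}$. Here $p\ge1$ is a fixed integer, and $c,C>0$ are constants.*

| Record size $S$ in bits | $\ell=1$ | $\ell=2,3$ | $\ell\ge4$ |
|---|---|---|---|
| $C\log n\le S\le cK/\log K$ | $0$ | at least $1$ | at least $1$ |
| $CK^p\log n\le S\le cK^{p+1}/\log K$ | $0$ | $2/(2p+1)$ | $2/3$ |

► **A sublinear influence estimator.** We keep CEU's learner and the form of its update, but estimate the gradient change from a stored Taylor polynomial and a sampled remainder. The result is certified on every graph (Theorem 5).

► **Matching lower bounds.** No learner and unlearner with the same noise level achieve smaller exponents (Theorem 6). From two layers on, a method that keeps only weights, a Hessian and embeddings needs $n^{1-o(1)}$ reads on some graphs with at most $n$ edges. From four layers on, records of any size polynomial in $K$ give the same exponent as $O(1)$ numbers per edge.

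► **Other caches.** The lower bounds in the second row survive any per-node cache computed by message passing. At depth two, polynomially many reads remain necessary even with an arbitrary global index of $nK^{O(1)}$ bits (Theorem 9).

## 2 RELATED WORK

**Exact graph unlearning.** GraphEraser [4] retrains the affected shards. Gaur and Sharma [8] update ridge models exactly, at a cost proportional to the affected multi-hop neighborhood.

**Approximate graph unlearning.** Chien et al. [5] and Wu et al. [15] extend the Newton-step removal of Guo et al. [11] to graphs. ScaleGUN [16] speeds up propagation by local pushes. Its cost bound is amortized over the deletion of all edges, or averaged over random edges, whereas ours holds for each request. D'Angelo et al. [7] report that these certified methods scale poorly to large batches. We know of no earlier tight trade-off between memory and graph access for certified edge unlearning.

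**Sources of our techniques.** Our records adapt the tickets of Ghazi et al. [9]. Higher-order influence expansions appear in [10]. Our push and random-walk subroutine is due to Lofgren, Banerjee and Goel [12], and its balance is the source of the exponent $2/3$ in the upper bound. Query bounds for related PageRank problems appear in [2, 6]. Subtracting a polynomial and sampling the rest goes back to Bakhvalov's work on integration [1]. Our hard graphs use the parity gadget of Cai, Fürer and Immerman [3], and we remove the record by guessing it, as in work on help bits [13]. The new ingredients are the encoding of hidden signs in edge interactions and the resulting classification by depth.

## 3 PROBLEM FORMULATION

**Problem setup.** Let $G$ be a simple undirected graph with $n$ nodes, features $x_v\in\mathbb R^D$ with $\|x_v\|\le1$, and labels $y_v\in\{\pm1\}$. Let $N[v]$ consist of $v$ and its neighbors, and let $d_v=|N[v]|$. The matrix $P$ averages over $N[v]$. The embeddings are $h_t=P^tx$ and $z_v=h_\ell(v)$. This is SGC [14] with the normalization of [5]. The loss is
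$$L(\theta)=\frac1n\sum_v\psi(y_v\theta^\top z_v)+\frac\lambda2\|\theta\|^2,\qquad \psi(t)=\log(1+e^{-t}),$$
with $0<\lambda\le1$. Its Hessian lies between $\lambda I$ and $2I$ and is $1$-Lipschitz.

A *user* is a node $u$ with at most $K$ neighbors. A *request* is a set $E_{\rm UL}$ of edges at one user. We write $h'_t,z'_v,d'_v,L'$ for the quantities after removal.

Training may produce an arbitrary randomized *record* of $S$ bits for each user. Any weights that the unlearner needs are part of the record. The unlearner receives $u$, $E_{\rm UL}$ and the record of $u$, and makes at most $T$ adaptive *reads* of the original graph. A read returns one of the following:

- the degree, label and embeddings $h_0(v),\dots,h_\ell(v)$ of a node $v$;
- the $i$-th neighbor of a node, in order of identifiers;
- whether two given nodes are adjacent.

**Certified guarantee.** Two random vectors are $(\epsilon,\delta)$-*close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

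**Definition 1 (Certified scheme).** *A learner and an unlearner form a certified scheme with noise level $\sigma$ if:*

1. *for every graph and request, the unlearner's output is $(\epsilon,\delta)$-close to the learner's output on the graph without $E_{\rm UL}$;*
2. *on every graph, the learner's output is within $\sigma\log n$ of the minimizer of $L$ with probability at least $1-1/n$.*

The first condition is the guarantee of [15]. The second rules out learners that ignore the graph.

**Assumption 2.** *The parameters $\ell,D,\lambda$, $\epsilon>0$ and $a\in(0,1]$ are fixed, $n$ is sufficiently large, and*
$$\log^2n\le K\le n^{o(1)},\qquad n^{-O(1)}\le\delta\le\tfrac14,\qquad \frac{K^2\log^2n}{n^2}\le\sigma=n^{-1-a+o(1)}.$$

We assume this throughout. CEU's noise level is the case $a=1$. Constants may depend on the fixed parameters and on $p$. The notation $\tilde O$ hides factors $K^{O(1)}$, which include powers of $\log n$.

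## 4 METHODOLOGY

**Overview.** Step 1 stores the interactions of order at most $p$ among a user's edges. Step 2 estimates the remaining influence from the graph.

Let $Q=N[u]$. For $i=(w,s)$ with $w\in Q$ and $0\le s<\ell$, define the *profile*
$$\phi_i(v)=\frac{P^s(v,w)}{d_w}=\frac{P^s(w,v)}{d_v},\qquad\text{so that}\qquad\sum_vd_v\phi_i(v)=1.\tag1$$
The two expressions agree because $G$ is undirected. We call the $O(K^2)$ values $\phi_i(v)$ with $v\in Q$ the *local table*.

**Lemma 3.** *For each request there are vectors $\gamma_i$ such that*
$$z'_v-z_v=\sum_i\phi_i(v)\gamma_i,\qquad\sum_v\|z'_v-z_v\|\le\sum_i\|\gamma_i\|\le4\ell K.$$
*They can be computed from the local table and $O(K)$ reads. Errors of at most $\eta\le1$ in the table cause errors $\tilde O(\eta)$ in $\gamma$.*

The proof is in Appendix A.1.

### 4.1 Step 1: Storing Low-Order Interactions

As in CEU, the learner draws $b\sim\mathcal N(0,\sigma^2I)$ and minimizes $L(\theta)+b^\top\theta$. Let $\bar\theta$ be this model rounded to precision $n^{-4}$, and let $g_v(z)=y_v\psi'(y_v\bar\theta^\top z)z$. For vectors $c=(c_i)$, put
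$$\xi_v(c)=\sum_i\phi_i(v)c_i,\qquad\Delta(c)=\sum_v\big[g_v(z_v+\xi_v(c))-g_v(z_v)\big].$$
Then $\Delta(\gamma)=n(\nabla L'(\bar\theta)-\nabla L(\bar\theta))$ is the gradient change that CEU needs.

The *order-$p$ record* contains the following, to precision $n^{-4}$:

- the model $\bar\theta$ and the rounded Hessian $\bar H$ of $L$ at $\bar\theta$;
- the degree-$p$ Taylor polynomial $\Delta_p$ of $\Delta$ at zero;
- the local table, if $p\ge2$.

If $\|b\|\le1$, then $\|\bar\theta\|\le3/\lambda$, and (1) shows that all these numbers are $O(1)$. The record thus has $O(K^p\log n)$ bits. If $\|b\|>1$, it holds a failure flag and the unlearner returns zero.

### 4.2 Step 2: Estimating the Remaining Influence

We treat individually the nodes on which a local push finds a profile above a threshold $\tau$. By (1), their total degree is $\tilde O(1/\tau)$. On the other nodes, the Taylor remainders have total norm $\tilde O(\tau^p)$, and sampling gains another factor $\sqrt\tau$.

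**Lemma 4.** *Fix $p\ge1$, and suppose that $\ell\le3$ or $p=1$. Let $\|b\|\le1$ and $\tau\in(0,1)$. For any constant $C$, the order-$p$ record and $\tilde O(1/\tau)$ reads give an estimate $\hat\Delta$ such that*
$$\|\hat\Delta-\Delta(\gamma)\|=\tilde O(\tau^{p+1/2}+n^{-4})$$
*with probability at least $1-n^{-C}$.*

The estimator and its analysis are in Appendix A.2. The unlearner returns
$$\theta_{\rm UL}=\bar\theta-\tfrac1n\bar H^{-1}\hat\Delta+\zeta,\qquad\zeta\sim\mathcal N(0,\nu^2I),\quad\nu=\sigma\log^{-5/4}n.\tag2$$

## 5 CERTIFIED UNLEARNING GUARANTEE

The extra noise $\zeta$ lets us certify (2) by comparing densities directly. We do not use the gradient-residual theorem of [11].

**Theorem 5 (Upper bounds).** *Under Assumption 2, there are certified schemes with noise level $\sigma$ and the following costs.*

1. *If $\ell=1$, then $S=O(\log n)$ and $T=O(K)$.*
2. *If $\ell\le3$, then $S=O(K^p\log n)$ and $T\le n^{2a/(2p+1)+o(1)}$, for each fixed $p\ge1$.*
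3. *For any fixed $\ell$, $S=O(K\log n)$ and $T\le n^{2a/3+o(1)}$.*

The proof is in Appendix A.3. Part 1 is essentially CEU with a stored Hessian.

## 6 TIGHTNESS OF BOUNDS

**Theorem 6 (Lower bounds).** *Under Assumption 2, for each fixed integer $p\ge0$ there is $c>0$ such that every certified scheme with noise level $\sigma$ and $S\le cK^{p+1}/\log K$ satisfies:*

1. *$T\ge n^{\min\{1,\,2a/(2p+1)\}-o(1)}$ if $\ell\ge2$;*
2. *$T\ge n^{2a/3-o(1)}$ if $\ell\ge4$.*

*Both bounds hold with $D=1$ on graphs with at most $n$ edges. For $p\ge1$, they also hold if a node read returns the node's state in any deterministic message-passing computation on $G$ that does not use identifiers.*

Theorems 5 and 6 give Table 1. We describe the hard graphs here and prove Theorem 6 in Appendix A.6.

### 6.1 The Hard Graphs

A *pair* $i$ consists of two nodes $(i,+)$ and $(i,-)$, called *ports*. Let $I$ be a set of at least two pairs. A *block* on $I$ with bit $\beta\in\{\pm1\}$ has one new node, called a *cell*, for every $\omega\in\{\pm1\}^I$ with $\prod_i\omega_i=\beta$. That cell is adjacent to the ports $(i,\omega_i)$.

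Let $B$ be the square of a multiple of $8$. A *bundle* on $I$ consists of $B$ blocks whose bits sum to $\pm\sqrt B/4$. The sign of this sum is its *secret*.

Put $k=\lfloor K/4\rfloor$. The user $u$ is adjacent to $2k$ leaves and to both ports of the *hub pairs* $1,\dots,k$. We complete the graph in one of two ways.

- **Direct family $\mathcal F_r$, for $r\ge1$.** Add two *anchor* pairs. For every $r$-subset $\alpha\subseteq[k]$, add a bundle with secret $s_\alpha$ on $\alpha$ and the two anchors.
- **Relayed family $\mathcal R_r$, for $r\ge2$.** For every $r$-subset $\alpha\subseteq[k-1]$, add a *relay* pair $\hat\alpha$. Add a bundle with secret $s_\alpha$ on $\{k,\hat\alpha\}$, and a single block with bit $+1$ on $\alpha\cup\{\hat\alpha\}$.

We pad to $n$ nodes with isolated nodes. All labels are $+1$. The user, the leaves and the isolated nodes have feature $1$. The $+$ ports of anchors have feature $2\kappa$, and all other nodes have feature $\kappa$, for a small constant $\kappa>0$. Any further feature coordinates are zero.

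For $q\in\{\pm1\}^k$, *request $q$* removes the edges from $u$ to the ports $(j,-q_j)$. In $\mathcal R_r$ we always take $q_k=1$. Define
$$q_\alpha=\prod_{j\in\alpha}q_j,\qquad W=\sum_\alpha s_\alpha q_\alpha.$$

**Lemma 7.** *Fix $r$. Consider $\mathcal F_r$ with $\ell\ge2$, or $\mathcal R_r$ with $\ell\ge4$. Suppose that $B\to\infty$ and at least half the nodes are isolated. For a suitable $\kappa$ and numbering of the nodes:*

1. *each read can be answered by inspecting at most one bit;*
2. *the minimizer of $L'$ is a number $\theta_W$ that depends only on $W$;*
3. *distinct attainable values of $W$ give minimizers at distance at least $K^{-O(1)}B^{1/2-r}/n$ in $\mathcal F_r$, and at least $K^{-O(1)}B^{-3/2}/n$ in $\mathcal R_r$.*

The proof is in Appendix A.4. In $\mathcal F_r$, all $r$ interacting edges act through ports of degree at least $B$, and each loses a factor $B$. In $\mathcal R_r$ only one edge does, so the loss does not grow with $r$. However, its effect must pass through a hub port, a cell, a relay port and another cell. This takes four layers.

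### 6.2 Recovering the Secrets

**Lemma 8.** *Let $N$ and $B$ be sufficiently large. Draw $N$ independent uniform strings from $\{\beta\in\{\pm1\}^B:|\sum_j\beta_j|=\sqrt B/4\}$. An algorithm that receives at most $N/4$ bits of advice and inspects at most $NB/(40\log_2B)$ bits finds the signs of all $N$ sums with probability less than $1/2$.*

The proof is in Appendix A.5.

### 6.3 An Arbitrary Global Index

So far the unlearner sees only one user's record. At depth two, a polynomial lower bound holds without this restriction.

**Theorem 9.** *Under Assumption 2, let $\ell=2$ and fix $p\ge1$. Replace the records by one arbitrary index of $nK^p$ bits, which the unlearner reads for free. Every certified scheme with noise level $\sigma$ has $T\ge n^{2a/(4p+7)-o(1)}$.*

The proof is in Appendix A.7 and uses graphs with more than $n$ edges. For $p\ge2$, such an index can hold all order-$(p-1)$ records. The optimal exponent in this model therefore lies between $2a/(4p+7)$ and $2a/(2p-1)$.

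## 7 CONCLUSION

For mean-aggregation linear GNNs and one low-degree user's request, we determined how far precomputed records can reduce the graph access of CEU. Each stored order of interaction lowers the exponent at depths two and three. At greater depth, only the first order does.

The results are asymptotic and hide powers of $K$. We do not charge for computing the records. As in [15], the certificate concerns the released model, so refreshing records and caches after a request is a separate problem. Other open cases are symmetric normalization, the logarithmic windows between the memory ranges of Table 1, and the exact exponent for a global index.

## REFERENCES

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *Journal of Complexity*, 2015.

[2] C. Bertram and M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.

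[3] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[4] M. Chen, Z. Zhang, T. Wang, M. Backes, M. Humbert, and Y. Zhang. Graph unlearning. In *CCS*, 2022.

[5] E. Chien, C. Pan, and O. Milenkovic. Certified graph unlearning. arXiv:2206.09140, 2022.

[6] G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[7] A. D'Angelo, F. Gullo, D. Mottin, S. Ranu, and G. Stilo. Lethe: Link inference attacks for evaluation of edge unlearning methods. arXiv:2610.21869, 2026.

[8] A. Gaur and C. Sharma. Closed-form node classification with exact graph unlearning. arXiv:2605.25662, 2026.

[9] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang. Ticketed learning–unlearning schemes. In *COLT*, 2023.

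[10] R. Giordano, M. I. Jordan, and T. Broderick. A higher-order Swiss army infinitesimal jackknife. arXiv preprint, 2019.

[11] C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. In *ICML*, 2020.

[12] P. Lofgren, S. Banerjee, and A. Goel. Bidirectional PageRank estimation: From average-case to worst-case. arXiv:1507.08705, 2015.

[13] N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. *SIAM Journal on Computing*, 1999.

[14] F. Wu, A. Souza, T. Zhang, C. Fifty, T. Yu, and K. Weinberger. Simplifying graph convolutional networks. In *ICML*, 2019.

[15] K. Wu, J. Shen, Y. Ning, T. Wang, and W. H. Wang. Certified edge unlearning for graph neural networks. In *KDD*, 2023.

[16] L. Yi and Z. Wei. Scalable and certifiable graph unlearning: Overcoming the approximation error barrier. In *ICLR*, 2025.

## APPENDIX

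## A COMPLETE PROOFS

### A.1 Proof of Lemma 3

Put $\bar h_t=Ph'_{t-1}$ and $\gamma_w^t=d_w(h'_t(w)-\bar h_t(w))$. This vanishes for $w\notin Q$, so
$$h'_t-h_t=P(h'_{t-1}-h_{t-1})+\sum_{w\in Q}\phi_{w,0}\gamma_w^t.$$
Unrolling gives the claimed expansion, with $\gamma_{w,s}=\gamma_w^{\ell-s}$. Splitting $N[w]$ into retained and removed neighbors gives
$$\gamma_w^t=\sum_{v:\,wv\in E_{\rm UL}}\big(h'_t(w)-h'_{t-1}(v)\big)=\frac{d_w}{d'_w}\sum_{v:\,wv\in E_{\rm UL}}\big(\bar h_t(w)-h'_{t-1}(v)\big).\tag3$$
Embeddings have norm at most $1$, so $\sum_w\|\gamma_w^t\|\le4K$. Since $\sum_v\phi_i(v)\le1$, the norm bounds follow.

For $t=1,\dots,\ell$ and $w\in Q$, compute
$$\bar h_t(w)=h_t(w)+\sum_{1\le j<t}\sum_{v\in Q}\phi_{v,t-j}(w)\gamma_v^j.$$
Then obtain $\gamma_w^t$ from (3), and set $h'_t(w)=\bar h_t(w)+\gamma_w^t/d_w$. This reads only the nodes of $Q$. Since $d_w/d'_w\le K+1$, each output is a polynomial of bounded degree in the table entries, with $\tilde O(1)$ coefficients of size $\tilde O(1)$. The entries lie in $[0,1]$, which gives the error bound. □

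### A.2 Proof of Lemma 4

**Push and walk.** Following [12], set $\bar\phi_{w,0}=\phi_{w,0}$. Split $\bar\phi_{w,s}$ into its entries above $\tau$, written $\bar\phi^>_{w,s}$, and the rest, written $\bar\phi^\le_{w,s}$. Set $\bar\phi_{w,s+1}=P\bar\phi^>_{w,s}$. By induction,
$$\phi_{w,s}=\bar\phi_{w,s}+\sum_{j<s}P^{s-j}\bar\phi^\le_{w,j}.$$
Let $m_v=\max_i\bar\phi_i(v)$, and call $\mathcal C=\{v:m_v>\tau\}$ the *core*. Since $0\le\bar\phi_i\le\phi_i$, equation (1) gives
$$\sum_vm_v=\tilde O(1),\qquad\sum_{v\in\mathcal C}d_v=\tilde O(1/\tau).\tag4$$
Only core nodes are pushed, so computing all $\bar\phi_i$ takes $\tilde O(1/\tau)$ reads.

For a $P$-random walk $v=v_0,v_1,\dots,v_{\ell-1}$, the *probe* $\sum_{j<s}\bar\phi^\le_{w,j}(v_{s-j})$ lies in $[0,\ell\tau]$. Its mean is $\phi_{w,s}(v)-\bar\phi_{w,s}(v)$, and it costs $O(1)$ reads.

**The coefficients.** If $p\ge2$, use the stored local table. If $p=1$, estimate each entry by $\bar\phi_i(v)$ plus the mean of $\lceil1/\tau\rceil$ probes, clipped to $[0,1]$. By Chebyshev's inequality and a union bound, all errors are $\tilde O(\tau^{3/2})$ with probability at least $0.95$. In both cases, Lemma 3 yields $c$ with $\|c\|=\tilde O(1)$ and $\|c-\gamma\|=\tilde O(\tau^{p+1/2}+n^{-4})$.

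Each derivative of $g_v$ of fixed order is $O(1+\|z\|)$. By (1), $\Delta$ is therefore $\tilde O(1)$-Lipschitz on balls of radius $\tilde O(1)$. So it suffices to estimate $\Delta(c)$, which we do with fresh randomness.

Write $\xi_v=\xi_v(c)$, and let $\rho_v$ be the remainder of the degree-$p$ Taylor expansion of $g_v$ at $z_v$. Then
$$\Delta(c)=\Delta_p(c)+\sum_v\rho_v(\xi_v).$$
The record gives the first term up to $\tilde O(n^{-4})$. Put $\bar\xi_v=\sum_i\bar\phi_i(v)c_i$ and $e_v=\xi_v-\bar\xi_v$. We have $\|\bar\xi_v\|=\tilde O(m_v)$, and one walk gives an unbiased estimate of $e_v$ with norm $\tilde O(\tau)$.

**Outside the core.** Here $\|\xi_v\|=\tilde O(\tau)$, and $\sum_v\|\xi_v\|=\tilde O(1)$. Let $J_v=\nabla^{p+1}g_v(z_v)/(p+1)!$. Replacing $\rho_v(\xi_v)$ by $J_v[\xi_v,\dots,\xi_v]$ causes total error $\tilde O(\tau^{p+1})$. Expanding the first argument by (1) gives
$$\sum_{v\notin\mathcal C}J_v[\xi_v,\dots,\xi_v]=\sum_{w,s}\mathbb E_{v\sim P^s(w,\cdot)}\left[\frac{\mathbf 1_{v\notin\mathcal C}}{d_v}J_v[c_{w,s},\xi_v,\dots,\xi_v]\right].$$
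Sample $v$ by a walk from $w$. Replace each of the $p$ remaining copies of $\xi_v$ by $\bar\xi_v$ plus an independent estimate of $e_v$. By multilinearity the sample is unbiased, and its norm is $\tilde O(\tau^p)$. Averaging $\lceil1/\tau\rceil$ samples for each $(w,s)$ gives root-mean-square error $\tilde O(\tau^{p+1/2})$.

**The core when $\ell\le3$.** Only $s\le2$ occurs. We have $\phi_{w,1}(v)=\mathbf 1_{w\in N[v]}/(d_vd_w)$, and $\phi_{w,2}(v)$ is the average of $\phi_{w,1}$ over $N[v]$. Thus $\rho_v(\xi_v)$ can be computed exactly with $\tilde O(d_v)$ reads. By (4), the total is $\tilde O(1/\tau)$.

**The core when $p=1$.** Expand
$$\rho_v(\xi_v)=\rho_v(\bar\xi_v)+\nabla\rho_v(\bar\xi_v)e_v+\tfrac12\nabla^2\rho_v(\bar\xi_v)[e_v,e_v]+\tilde O(\tau^3).$$
The omitted terms sum to $\tilde O(\tau^2)$ over the core. Estimate the linear term with $\lceil m_v/\tau\rceil$ walks, and the quadratic term with two further independent walks. This takes $\tilde O(1/\tau)$ reads in total. Since $\nabla\rho_v(0)=0$, we have $\|\nabla\rho_v(\bar\xi_v)\|=\tilde O(m_v)$. The total variance is
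$$\tilde O\Big(\sum_{v\in\mathcal C}(m_v\tau^3+\tau^4)\Big)=\tilde O(\tau^3).$$

By Chebyshev's inequality, the whole estimate has the stated error with probability at least $0.9$. The coordinatewise median of $O(\log n)$ independent runs reduces the failure probability to $n^{-C}$. □

### A.3 Proof of Theorem 5

The trained model is within $\|b\|/\lambda$ of the minimizer of $L$, so the learner has noise level $\sigma$.

Put $\delta_0=\delta/(4e^\epsilon)$. By Lemma 4, some $\tau=n^{-2a/(2p+1)+o(1)}$ ensures that
$$\|b\|\le1,\qquad\|\hat\Delta-\Delta(\gamma)\|\le n\sigma/\log^2n\tag5$$
with probability at least $1-\delta_0$. This gives the costs in parts 2 and 3. If $\ell=1$, the profiles are supported on $Q$ and no table is needed. Then $O(K)$ reads give $\Delta(\gamma)$ exactly, and the record needs only $\bar\theta$ and $\bar H$.

**Distance to retraining.** Let $\theta_{\rm RE}$ minimize $L'(\theta)+b^\top\theta$. It has the law of the retrained model. Let $\hat\theta=\theta_{\rm UL}-\zeta$, and assume (5). A node's gradient and Hessian at $\bar\theta$ are $O(1)$-Lipschitz in its embedding on the unit ball. Lemma 3 therefore gives
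$$\|\Delta(\gamma)\|=O(K),\qquad\|\nabla^2L'(\bar\theta)-\bar H\|=O(K/n).$$
Hence $\|\hat\theta-\bar\theta\|=O(K/n)$. Since $\nabla L(\bar\theta)+b=O(n^{-4})$, Taylor's theorem yields
$$\nabla L'(\hat\theta)+b=\frac{\Delta(\gamma)-\hat\Delta}{n}+O(K^2/n^2).$$
Strong convexity gives $\|\hat\theta-\theta_{\rm RE}\|=O(\sigma/\log^2n)$.

**Closeness of the laws.** Suppose that $Z$ has density $f$ and $w$ is a fixed vector. Suppose also that $|\log f(\theta\pm w)-\log f(\theta)|\le\epsilon/2$ on a set of probability at least $1-\delta_0$. Integrating over that set shows that $Z$ and $Z+w$ are $(\epsilon/2,\delta_0)$-close. We use this twice.

First condition on $\hat\theta$ and $\theta_{\rm RE}$ under (5), and take $Z=\zeta$ and $w=\hat\theta-\theta_{\rm RE}$. On a ball of radius $O(\nu\sqrt{\log n})$, the log density changes by $O(\log^{-1/4}n)$. Including the failure of (5), $\theta_{\rm UL}$ and $\theta_{\rm RE}+\zeta$ are $(\epsilon/2,2\delta_0)$-close.

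Next condition on $\zeta=w$ and take $Z=\theta_{\rm RE}$. Except with probability $\delta_0$, we have $\|w\|=O(\sigma\log^{-3/4}n)$. The map $\nabla L'$ is a diffeomorphism, so
$$f(\theta)\propto\exp\big(-\|\nabla L'(\theta)\|^2/2\sigma^2\big)\det\nabla^2L'(\theta).$$
With probability at least $1-\delta_0$, $\|\nabla L'(\theta_{\rm RE})\|=\|b\|=O(\sigma\sqrt{\log n})$. On this set, the log density changes by
$$O\big(\|w\|\sqrt{\log n}/\sigma+\|w\|^2/\sigma^2+\|w\|\big)=o(1).$$
So $\theta_{\rm RE}+\zeta$ and $\theta_{\rm RE}$ are $(\epsilon/2,2\delta_0)$-close. Chaining the two comparisons proves the claim, because $2\delta_0(1+e^{\epsilon/2})\le\delta$. □

### A.4 Proof of Lemma 7

**Renaming.** After request $q$, rename the ports of each hub pair so that the one still adjacent to $u$ is $+$. In $\mathcal R_r$, also exchange the names of the ports of $\hat\alpha$ when $s_\alpha=-1$.

Call each bundle, and each single block of $\mathcal R_r$, a *group*. In a group $\Gamma$ on $I$, the vector $\omega$ of a random cell has law $2^{-|I|}(1+\pi_\Gamma\prod_i\omega_i)$. With $\mu=1/(4\sqrt B)$, the parameters are:

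| Group | Number of pairs | $\pi_\Gamma$ |
|---|---|---|
| Bundle in $\mathcal F_r$ | $r+2\ge3$ | $\mu s_\alpha q_\alpha$ |
| Bundle in $\mathcal R_r$ | $2$ | $\mu$ |
| Single block in $\mathcal R_r$ | $r+1\ge3$ | $s_\alpha q_\alpha$ |

Thus $\mathbb E\omega_i=0$. The moments $M^\Gamma_{ij}=\mathbb E\omega_i\omega_j$ are nonnegative and do not depend on the bits or on $q$.

**Propagation.** By induction on $t$, the embeddings have the form
$$h'_t(i,\pm)=A_i^t\pm X_i^t,\qquad h'_t(\text{cell }\omega\text{ of }\Gamma)=C_\Gamma^t+\sum_{i\in I}\omega_iY_{\Gamma,i}^t.\tag6$$
Indeed, the embeddings of the cells of $\Gamma$ adjacent to $(i,\pm)$ sum to $\frac{|\Gamma|}2(C_\Gamma^t\pm\sum_jM^\Gamma_{ij}Y^t_{\Gamma,j})$. Let $n_i$ be one plus the number of cells adjacent to a port of pair $i$. Averaging gives
$$Y_{\Gamma,i}^{t+1}=\frac{Y_{\Gamma,i}^t+X_i^t}{|I|+1},\qquad X_i^{t+1}=\frac1{n_i}\Big(X_i^t+\sum_{\Gamma\text{ at }i}\frac{|\Gamma|}2\sum_jM^\Gamma_{ij}Y_{\Gamma,j}^t\Big)+U_i^t.\tag7$$
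Here $U_i^t=0$ unless $i$ is a hub pair. For a hub pair,
$$U_i^t=\frac{h'_t(u)-\bar h}{2(n_i+1)},$$
where $\bar h$ is the mean of $h'_t$ over $(i,+)$ and its cells. The updates of $A$, $C$, the user and the leaves use only the same quantities. Hence no coefficient in (6) depends on the bits or on $q$.

Require $3\kappa\le2^{-\ell}$. A walk from $u$ stays among $u$ and its leaves with probability at least $1/2$ per step, so $h'_t(u)\ge2^{-t}$. Consider the values in (6), allowing every $\omega\in\{\pm1\}^I$. They are at least $\kappa$. Their maximum starts at no more than $2\kappa$ and grows by at most $\max_{i\in[k]}1/n_i=o(1)$ per layer. So they lie in $[\kappa,3\kappa]$.

It follows that $U_i^t\ge0$ for $t<\ell$, and all terms in (7) are nonnegative. Dropping terms gives these bounds:

- $Y_{\Gamma,i}^\ell=\Omega(X_i^t)$ for every $t<\ell$;
- $X_i^0=\kappa/2$ for anchors, and $X_i^1=\Omega(1/n_i)$ for hub pairs;
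- $X_{\hat\alpha}^3\ge\dfrac{B\mu}{1+B+2^{r-1}}\cdot\dfrac{X_k^1}{3}=\Omega(\mu/n_k)$ for relay pairs.

Every hub pair has $n_i=\tilde O(B)$. In $\mathcal R_r$, the hub pairs $i<k$ have $n_i=\tilde O(1)$.

**The loss.** Only the groups with $|I|\ge3$ have a loss that depends on the secrets or on $q$. By symmetry, they have the same coefficients $C$ and $Y_i$ at layer $\ell$, up to order. Therefore $nL'(\theta)=F_0(\theta)+WF_1(\theta)$ for fixed functions $F_0$ and $F_1$, where
$$F_1(\theta)=|\Gamma||\pi_\Gamma|\;\mathbb E_{\omega\text{ uniform}}\Big[\psi\Big(\theta\big(C+\sum_i\omega_iY_i\big)\Big)\prod_i\omega_i\Big].$$
This proves part 2.

Each minimizer satisfies $\lambda\theta=\frac1n\sum_vz'_v/(1+e^{\theta z'_v})$. The right side lies between $1/(2+2e^\theta)$ and $1$, so $\theta_W\in[1/8,1/\lambda]$.

Let $j=|I|$ and $\Psi(x)=\frac x2\tanh\frac x2$. Then $z\psi'(\theta z)=\Psi(\theta z)/\theta-z/2$. The derivative of $F_1$ is a $j$-th mixed difference of this function of $z$. Writing the difference as an iterated integral gives
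$$\partial_\theta F_1(\theta)=|\Gamma||\pi_\Gamma|\,\theta^{j-1}\Psi^{(j)}(\theta z^*)\prod_iY_i\qquad\text{for some }z^*\in[\kappa,3\kappa].\tag8$$
The function $\Psi$ is analytic and not a polynomial, so $\Psi^{(j)}$ has no zero in some interval $(0,x_0]$. Require also $3\kappa\le\lambda x_0$. For $\theta\in[1/8,1/\lambda]$, compactness gives $|\theta^{j-1}\Psi^{(j)}(\theta z^*)|=\Omega(1)$.

In $\mathcal F_r$ we have $|\Gamma||\pi_\Gamma|=\Theta(\sqrt B)$ and $\prod_iY_i\ge K^{-O(1)}B^{-r}$. In $\mathcal R_r$ we have $|\Gamma||\pi_\Gamma|=2^r$ and, since $\ell\ge4$, $\prod_iY_i\ge K^{-O(1)}B^{-3/2}$.

Distinct attainable values $W_1,W_2$ differ by at least $2$. At $\theta_{W_2}$, the loss for $W_1$ has derivative $(W_1-W_2)\partial_\theta F_1(\theta_{W_2})/n$. Its second derivative is at most $2$, so
$$|\theta_{W_1}-\theta_{W_2}|\ge|\partial_\theta F_1(\theta_{W_2})|/n.$$
This proves part 3.

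**Reads.** Name each cell by its block and all coordinates of $\omega$ except one fixed hub coordinate. The block's bit determines that coordinate. Number the cells of each block consecutively, and likewise the ports of each pair. Degrees are fixed, and each block gives each of its ports a fixed number of neighbors. Thus a neighbor or adjacency read depends on at most one bit, at a known position.

Before removal, (7) holds with $U=0$, and with $n_i+1$ in place of $n_i$ for hub pairs. All $X$ and $Y$ then vanish, except those of the anchors, which do not depend on the bits. A cell's anchor coordinates are part of its name. Hence the cached embeddings do not depend on the bits, which proves part 1. □

### A.5 Proof of Lemma 8

Fix the algorithm's coins and one advice string. What remains is a decision tree. Let $\chi_j(x)$ be the probability that $j$ fair signs sum to $x$.

Consider a leaf that has inspected $t_i$ distinct bits of string $i$. The probability that the input reaches this leaf and has the signs output there is at most
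$$\prod_i\tfrac12\,2^{-t_i}\Lambda_i,\qquad\Lambda_i=\frac{\max_x\chi_{B-t_i}(x)}{\chi_B(\sqrt B/4)}.$$
If $t_i\le B/4$, Stirling's formula gives $\Lambda_i\le(1+o(1))e^{1/32}\sqrt{4/3}<2^{0.3}$. In all cases $\Lambda_i\le B$.

At most $N/(10\log_2B)$ strings have $t_i>B/4$, so $\prod_i\Lambda_i\le2^{0.4N}$. The weights $2^{-\sum_it_i}$ sum to $1$ over the leaves. The tree therefore succeeds with probability at most $2^{-0.6N}$. A union bound over advice strings gives $2^{-0.35N}<1/2$. □

### A.6 Proof of Theorem 6

Use $\mathcal F_{p+1}$ for part 1 and $\mathcal R_{p+2}$ for part 2. These graphs have $\tilde O(B)$ edges and non-isolated nodes. Choose $B$ as large as possible such that there are at most $n$ edges, at least half the nodes are isolated, and the separation bound in Lemma 7 exceeds $2\sigma\log n$. In the two cases this gives
$$B\ge n^{\min\{1,\,2a/(2p+1)\}-o(1)}\qquad\text{and}\qquad B\ge n^{2a/3-o(1)}.$$

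Rounding the unlearner's output to the nearest $\theta_W$ reveals $W$ with probability at least $1-e^\epsilon/n-\delta\ge2/3$.

There are $N=\Theta(K^r)$ secrets, with $r\ge p+1$. The functions $q\mapsto q_\alpha$ are linearly independent. So there are $N$ fixed requests whose values of $W$ determine all secrets.

Take as advice the records of $u$ from $J=O(\log N)$ independent trainings. Run each of the $N$ requests on the original graph with each record, and take a majority vote for each request. This recovers all secrets with probability at least $1/2$. By Lemma 7, it inspects at most $JNT$ bits.

For small enough $c$, the advice has $JS\le N/4$ bits. Lemma 8 then forces $T>B/(40J\log_2B)$, which proves both bounds.

For the last claim, let $p\ge1$, so that $r\ge2$. Partition the nodes into the following classes:

- the user, the leaves, and the isolated nodes, as three classes;
- each anchor port alone, and each other pair;
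- the cells of each group, split by their anchor coordinates if they have any.

Within a class of cells, each non-anchor coordinate is balanced. Hence nodes of one class have equal features and labels, and equal numbers of neighbors in every class. Neither the classes nor these numbers depend on the bits. By induction on rounds, message-passing states do not depend on the bits either, so they can be supplied for free. □

### A.7 Proof of Theorem 9

Let $r=p+2$. A *cluster* consists of $BK^r$ copies of $\mathcal F_r$ without anchors or padding, each with its own user, ports and bits. Cells with the same name in different copies are merged into one node. A cell now has $rBK^r$ neighbors, and a cluster has $\Theta(BK^{r+1})$ nodes.

Take as many disjoint clusters as fit in $n/2$ nodes, and pad with isolated nodes. For the value of $B$ chosen below, a cluster has $o(n)$ nodes. There are then $\Theta(n/K)$ copies and $N=\Theta(nK^{p+1})$ secrets. Number the nodes as in Lemma 7. Before removal, embeddings depend only on a node's type, so each read again depends on at most one bit.

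Suppose that one copy's user makes request $q$. At layer one, all cells and all ports that lost their edge have value $\kappa$. Every other port has value $\kappa+(1-\kappa)/(n_i+1)$. At layer two, only the cells' values depend on the bits. A cell whose renamed vector for this user is $\omega$ has value
$$C+Y\sum_{j\in\alpha}\omega_j,\qquad Y=\frac{1-\kappa}{2(n_i+1)(rBK^r+1)}\ge K^{-O(1)}B^{-2},$$
where $C$ is fixed. These values lie in $[\kappa,3\kappa]$ for all $\omega$.

So again $nL'=F_0+WF_1$, where $W$ involves only this user's secrets. By (8) and the argument after it, the minimizers are separated by $K^{-O(1)}B^{1/2-2r}/n$. This exceeds $2\sigma\log n$ for some
$$B=n^{2a/(4r-1)-o(1)}=n^{2a/(4p+7)-o(1)}.$$

A total of $N$ requests, spread over all users, determines all secrets. Use $J=O(\log n)$ independent indexes as advice and take majority votes as in Appendix A.6. Since $K\ge\log^2n$, the advice has $JnK^p=o(N)$ bits. Lemma 8 gives $T>B/(40J\log_2B)$. □
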